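# Directed percolation and the matrix Bennett inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bennett's inequality compares a sum of independent centered random variables, each bounded above, with a Poisson variable. We show that for Hermitian matrices this role is played by last passage percolation. Suppose that the summands are bounded above by $R$, the matrix variance is at most $nt$, and an exchange parameter is at most $t$. This parameter never exceeds the norm of the covariance of the entries. Then the positive exponential moments of the sum are bounded by those of the passage time across $n$ compensated Poisson lines of length $t$ with jumps of size $R$. Gaussian and Rademacher series are bounded in the same way by Brownian directed percolation. Within these classes the comparison is optimal up to a factor $n$, so the percolation rate functions are the optimal exponents for the expected fraction of eigenvalues above a given level. We also extend the finite size GUE upper tail bound, with its exact rate function and a dimensional prefactor, to linear pencils in independent GUE matrices with arbitrary Hermitian coefficients.

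**AMS MSC:** 60B20, 60F10, 60E15, 60K35.

## 1 Introduction and results

Let $B^0$ be a standard Brownian motion. For $R>0$, let $B^R(u)=R\,\Pi(u/R^2)-u/R$, where $\Pi$ is a rate one Poisson process. In both cases $B^R(u)$ has mean zero and variance $u$. Given independent copies $B_1^R,B_2^R,\dots$, the last passage time across $n$ lines is

$$
L_n^R(t)=\sup_{0=u_0\le u_1\le\dots\le u_n=t}\ \sum_{j=1}^n\big(B_j^R(u_j)-B_j^R(u_{j-1})\big).
$$

The Brownian passage time $L_n^0(t)$ has the law of the largest eigenvalue of an $n\times n$ GUE matrix with entries of variance $t$ [3, 10]. Janjigian [13] used Burke's theorem to compute its Lyapunov exponents. For $s,t,\lambda>0$,

$$
\lim_{N\to\infty}\frac1N\log\mathbb E\, e^{\lambda L^0_{\lfloor Ns\rfloor}(Nt)}
=\min_{z>0}\Big\{t\Big(\frac{\lambda^2}2+z\lambda\Big)+s\log\frac{z+\lambda}{z}\Big\}
=\int_0^\lambda\sqrt{4st+t^2y^2}\,dy. \tag{1.1}
$$

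This led to a short proof of the following known bound (see [16]), whose exponent is asymptotically exact for each $r\ge0$:

$$
\mathbb P\big(L_n^0(n)\ge 2n(1+r)\big)\le e^{-nJ_{GUE}(r)},\qquad J_{GUE}(r)=4\int_0^r\sqrt{y(y+2)}\,dy. \tag{1.2}
$$

We show here that these formulas and their Poisson analogues describe the worst case among all sums of independent random matrices with given parameters.

Let $X$ be a centered, square integrable, random Hermitian $d\times d$ matrix. Write $\operatorname{tr}=d^{-1}\operatorname{Tr}$ and set

$$
\sigma(X)^2=\|\mathbb EX^2\|,\qquad v(X)^2=\sup_{\|A\|_{HS}\le1}\mathbb E|\operatorname{Tr}XA|^2 .
$$

If $X$ is a sum of independent centered matrices $Y_i\le RI$, the matrix Bennett inequality [23] states that $\mathbb E\operatorname{tr}e^{\lambda X}\le\mathbb E\,e^{\lambda L_1^R(\sigma^2)}$ for $\lambda\ge0$. It is thus a comparison with percolation on a single line. It gives the leading term $\sigma\sqrt{2\log d}$ for $\lambda_{\max}(X)$ and misses the semicircle edge $2\sigma$.

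After work of Tropp [24] on alignment parameters, the correct edge was reached by Bandeira, Boedihardjo and van Handel [1] for Gaussian matrices and by Brailovskaya and van Handel [5] for sums with $\|Y_i\|\le R$. They bound $\mathbb E\lambda_{\max}(X)$ by the edge of an associated free model plus

$$
C\big\{(\sigma v)^{1/2}(\log d)^{3/4}+\sigma^{2/3}R^{1/3}(\log d)^{2/3}+R\log d\big\}. \tag{1.3}
$$

The free edge is at most $2\sigma$, with equality when $\mathbb EX^2$ is a multiple of $I$. Bounds at the Tracy–Widom scale for independent symmetric subgaussian entries are proved in [6]. More recent approaches are the Gaussian comparison of Tropp [25] and the Fock space method of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [2]. Our aim is to identify the extremal object and the exact exponent.

The number of lines will be determined by the *exchange parameter*

$$
\tau(X)=\sup_{\mathbb E|U|^2\le1}\mathbb E\langle XU',X'U\rangle .
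$$

Here $U$ is a random vector in $\mathbb C^d$ on the same probability space as $X$, and $(X',U')$ is an independent copy of $(X,U)$. By Lemma 2.2, $\tau(X)$ depends only on the covariance of $X$, and

$$
\tau(X)\le\min\{\sigma(X)^2,v(X)^2\}. \tag{1.4}
$$

For $s,t>0$ and $R\ge0$, let $\mathcal C^R(s,t)$ be the class of random Hermitian matrices $X$, of any dimension, that satisfy

$$
\sigma(X)^2\le st,\qquad \tau(X)\le t,
$$

and have the following form.

- If $R>0$, then $X$ is a finite sum of independent, centered, square integrable Hermitian matrices $Y_i$ with $Y_i\le RI$ almost surely.
- If $R=0$, then $X$ is centered Gaussian, or $X$ is a finite Rademacher series $\sum_i\varepsilon_iA_i$ with deterministic Hermitian $A_i$.

**Theorem 1.1.** *Let $n\in\mathbb N$, $t>0$, $R\ge0$ and $X\in\mathcal C^R(n,t)$. For every $\lambda\ge0$,*

$$
\mathbb E\,e^{\lambda X}\le\mathbb E\big[e^{\lambda L_n^R(t)}\big]\,I .
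$$

By (1.4), the choice $n=1$, $t=\sigma^2$ is always allowed, and it recovers the matrix Bennett inequality. Another allowed choice is $t=v^2$ and $n=\lceil\sigma^2/v^2\rceil$.

To state the tail bounds, put

$$
h=h(\lambda)=\frac{e^{\lambda R}-1-\lambda R}{R^2},\qquad \eta=\eta(\lambda)=\frac2R\sinh\frac{\lambda R}2 ,
$$

with $h=\lambda^2/2$ and $\eta=\lambda$ when $R=0$. Define

$$
\Lambda^R_{s,t}(\lambda)=th+\min_{z>0}\Big\{tz\eta+s\log\frac{z+\eta}z\Big\},\qquad
J^R_{s,t}(x)=\sup_{\lambda\ge0}\{\lambda x-\Lambda^R_{s,t}(\lambda)\}. \tag{1.5}
$$

By Proposition 2.1, these are the Lyapunov exponent and the upper tail rate function of $L^R$. They are homogeneous of degree one in $(s,t)$ and in $(s,t,x)$ respectively. By [13] and scaling, $J^0_{s,t}(2\sqrt{st}\,(1+r))=sJ_{GUE}(r)$.

**Corollary 1.2.** *Let $s,t>0$, $R\ge0$, and let $X\in\mathcal C^R(s,t)$ have dimension $d$. For all $x\in\mathbb R$,*

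$$
\mathbb P(\lambda_{\max}(X)\ge x)\le \mathbb E\operatorname{Tr}1_{[x,\infty)}(X)\le d\,e^{-J^R_{s,t}(x)} . \tag{1.6}
$$

*If $\sigma=\sigma(X)>0$, $\tau=\tau(X)$ and $\ell>0$, then the middle term is at most $de^{-\ell}$ at each of the levels*

$$
x=2\sigma+\sigma^{1/3}(R+\tau/\sigma)^{2/3}\ell^{2/3}+R\ell, \tag{1.7}
$$

$$
x=2\sigma+\sqrt{2\tau\ell}+\sigma^{1/3}(R\ell)^{2/3}+R\ell. \tag{1.8}
$$

*For $d\ge2$ and $\ell=\log d$, both levels are upper bounds for $\mathbb E\lambda_{\max}(X)$.*

Compared with (1.3), the first error term in (1.8) is at most $v\sqrt{2\log d}$ and the second has an extra factor $(R/\sigma)^{1/3}$. The next result shows that Theorem 1.1 loses at most a factor $n$, and that the exponent in (1.6) is the best possible.

**Theorem 1.3.** *Let $n\in\mathbb N$, $t>0$ and $R\ge0$. For every nondecreasing $f:\mathbb R\to[0,\infty)$,*

$$
\sup_{X\in\mathcal C^R(n,t)}\mathbb E\operatorname{tr}f(X)\ge\frac1n\,\mathbb E f\big(L_n^R(t)\big). \tag{1.9}
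$$

*Moreover, for all $s,t>0$ and $x\in\mathbb R$,*

$$
\lim_{N\to\infty}-\frac1N\log\sup_{X\in\mathcal C^R(Ns,Nt)}\mathbb E\operatorname{tr}1_{[Nx,\infty)}(X)=J^R_{s,t}(x). \tag{1.10}
$$

For $R=0$ the example behind (1.9) is the GUE. For $R>0$ it is a random sum of transpositions in a representation of the symmetric group. One limiting case is familiar. If $R=st=1$ and $t\to0$, then $\Lambda^R_{s,t}(\lambda)\to4\sinh(\lambda/2)$. The Legendre transform of this limit is the upper tail rate function of the longest increasing subsequence [21].

### 1.1 The level decomposition and linear pencils

We regard $X$ as an operator on random vectors and grade these by their degree $k$ in the Hoeffding decomposition. For $X\in\mathcal C^R(n,t)$, the part of $X$ that raises the degree has norm at most $\sqrt{t(n+k)}$. The part that preserves it is bounded above by $Rk$. Up to a constant shift, these are the recurrence coefficients of the Hermite or Charlier polynomials from index $n-1$ onward. The same polynomials determine the law of $L_n^R(t)$.

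Splitting a multiplication operator into creation, annihilation and preservation parts is classical in quantum probability, and Fock space operators are applied to matrix concentration in [2]. We claim no novelty for that device.

A version of the argument with a matrix weight replaces $2\sigma$ by the exact free edge for linear pencils. Given Hermitian $D\times D$ matrices $A_0,\dots,A_q$ and $\gamma>0$, set

$$
\mathsf e(\gamma)=\inf_{Z>0}\lambda_{\max}\Big(A_0+Z^{-1}+\gamma^2\sum_{a=1}^qA_aZA_a\Big).
$$

By Lehner's formula [17], this is the top of the spectrum of $A_0\otimes1+\gamma\sum_aA_a\otimes\mathsf s_a$, where the $\mathsf s_a$ are free standard semicircular elements.

**Theorem 1.4.** *Let $s>0$ and let $H_1,\dots,H_q$ be independent Hermitian $N\times N$ matrices. Assume that each is centered Gaussian or a finite Rademacher series, with $\mathbb EH_a^2\le I$ and $v(H_a)^2\le1/s$. Put $P=A_0\otimes I+\sum_aA_a\otimes H_a$. For every $r\ge0$,*

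$$
\mathbb P\big(\lambda_{\max}(P)>\mathsf e(1+r)\big)\le ND\,e^{-sJ_{GUE}(r)} . \tag{1.11}
$$

*Suppose now that $A_0=0$ and that the $H_a$ are GUE matrices with entries of variance $1/N$, so that we may take $s=N$. Fix $c>0$ and let $J_{GUE}(r_c)=c$. If $r>r_c$, then $\mathbb P(\lambda_{\max}(P)>(1+r)\mathsf e(1))\to0$ as $N\to\infty$, uniformly over all $q$ and all pencils with $D\le e^{cN}$. If $0\le r<r_c$, this probability tends to $1$ along a sequence of pencils with $D=q=\lfloor e^{cN}\rfloor$.*

Chen, Garza-Vargas and van Handel [7] treat general polynomials in the classical Gaussian ensembles. Their exponent is $c'Nr^2$, with $c'$ depending on the degree and on $q$. Collins and Yamagishi [8] bound the expected edge for positive coefficients. Guionnet, Husson and Reker [11] prove a large deviation principle for a fixed Gaussian pencil. The bound (1.11) is uniform in the coefficients and in $q$, and has the rate function of (1.2).

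Two limits on the scope of these results should be noted. First, the leading term in Corollary 1.2 is $2\sigma$, which can exceed the free edge. Second, optimality for $R>0$ concerns expected traces and the parameter $\tau$. Our examples have very large dimension, so for $R>0$ we do not claim optimality for the tail of $\lambda_{\max}$ itself, or in the smaller class where $v^2\le t$.

## 2 Proof of Theorem 1.1 and Corollary 1.2

We begin with the percolation model. Let $\nu$ be the law of $B^R(t)$ and let $p_0,p_1,\dots$ be its orthonormal polynomials. They are rescaled Hermite or Charlier polynomials and satisfy

$$
y\,p_j(y)=\sqrt{t(j+1)}\,p_{j+1}(y)+Rj\,p_j(y)+\sqrt{tj}\,p_{j-1}(y). \tag{2.1}
$$

We use the following identity in law. For $R=0$ it is due to [3, 10], and for $R>0$ it is the Charlier ensemble representation in [14, 18]. If $(y_1,\dots,y_n)$ has law proportional to $\prod_{i<j}(y_i-y_j)^2\prod_i\nu(dy_i)$, then

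$$
L_n^R(t)+R(n-1)\overset d=\max_i y_i . \tag{2.2}
$$

For $\lambda>0$, define

$$
F_{n,t}(\lambda)=e^{-\lambda R(n-1)}\int e^{\lambda y}p_{n-1}(y)^2\,\nu(dy).
$$

**Proposition 2.1.** *Let $s,t,\lambda>0$, $R\ge0$ and $n\in\mathbb N$.*

*(a) $F_{n,t}(\lambda)\le\mathbb E\,e^{\lambda L_n^R(t)}\le nF_{n,t}(\lambda)$.*

*(b) If $s\ge n-1$, then $F_{n,t}(\lambda)\le e^{\Lambda^R_{s,t}(\lambda)}$.*

*(c) For all $x\in\mathbb R$,*

$$
\lim_{N\to\infty}\frac1N\log\mathbb E\,e^{\lambda L^R_{\lfloor Ns\rfloor}(Nt)}=\Lambda^R_{s,t}(\lambda),\qquad
\lim_{N\to\infty}-\frac1N\log\mathbb P\big(L^R_{\lfloor Ns\rfloor}(Nt)\ge Nx\big)=J^R_{s,t}(x).
$$

*Proof.* We first compute $F$. Formulas of this kind appear in [12, 15]. The generating function $g_a(y)=\sum_jp_j(y)a^j/\sqrt{j!}$ equals $e^{ay/\sqrt t-a^2/2}$ if $R=0$. If $R>0$, it equals $e^{-a\sqrt t/R}(1+aR/\sqrt t)^{y/R+t/R^2}$. In both cases

$$
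\int e^{\lambda y}g_a(y)g_b(y)\,\nu(dy)=\exp\big\{th+\sqrt t\,\eta\,e^{\lambda R/2}(a+b)+e^{\lambda R}ab\big\}.
$$

Comparing the coefficients of $(ab)^{n-1}$ gives

$$
F_{n,t}(\lambda)=e^{th}\sum_{j=0}^{n-1}\binom{n-1}j\frac{(t\eta^2)^j}{j!}. \tag{2.3}
$$

In particular, $\int e^{\lambda y}p_k^2\,d\nu$ is nondecreasing in $k$. The points $y_i$ have intensity $\sum_{k<n}p_k^2\,d\nu$. Bounding $e^{\lambda\max y_i}$ by $\sum_ie^{\lambda y_i}$ therefore proves the upper bound in (a).

For the lower bound, Andréief's identity and Hadamard's inequality give

$$
\mathbb P(\max_iy_i\le y)=\det\Big(\int_{(-\infty,y]}p_jp_k\,d\nu\Big)_{0\le j,k<n}\le\int_{(-\infty,y]}p_{n-1}^2\,d\nu ,
$$

because every diagonal entry is at most one. Thus $\max_iy_i$ stochastically dominates the law $p_{n-1}^2\,d\nu$, and (a) follows from (2.2).

Fix $z>0$. Let $\beta$ be binomial with parameters $n-1$ and $\eta/(z+\eta)$, and let $\beta'$ be an independent Poisson variable with mean $tz\eta$. Then (2.3) can be written as

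$$
F_{n,t}(\lambda)=e^{th+tz\eta}\Big(\frac{z+\eta}z\Big)^{n-1}\mathbb P(\beta=\beta').
$$

This proves (b).

The minimizer in (1.5) satisfies $tz\eta=s\eta/(z+\eta)$. Take this $z$ and replace $(n,t)$ by $(\lfloor Ns\rfloor,Nt)$. The means of $\beta$ and $\beta'$ then differ by $O(1)$ and their variances are of order $N$. Stirling's formula gives $\mathbb P(\beta=\beta')\ge c/N$ for large $N$. Together with (a), this proves the first limit in (c).

Since $h-\eta^2/2=(\sinh\lambda R-\lambda R)/R^2$, the second equality in (1.1) shows that

$$
\Lambda^R_{s,t}(\lambda)=\int_0^\eta\sqrt{4st+t^2y^2}\,dy+t\,\frac{\sinh\lambda R-\lambda R}{R^2}, \tag{2.4}
$$

where the last term is zero when $R=0$. Abbreviate $\Lambda=\Lambda^R_{s,t}$, $J=J^R_{s,t}$ and $L=L^R_{\lfloor Ns\rfloor}(Nt)$. By (2.4), $\Lambda'$ increases continuously from $2\sqrt{st}$ to $\infty$. Hence $J$ is finite and continuous, and it vanishes on $(-\infty,2\sqrt{st}]$.

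Markov's inequality gives the upper bound on the probability in (c). For the lower bound, take $x'>\max\{x,2\sqrt{st}\}$ and choose $\lambda>0$ with $\Lambda'(\lambda)=x'$. Because $\Lambda$ is differentiable at $\lambda$, we have $L/N\to x'$ in probability under the law tilted by $e^{\lambda L}$. For small $\delta>0$, it follows that

$$
\mathbb P(L\ge Nx)\ge(1-o(1))\,e^{-N\lambda(x'+\delta)}\,\mathbb Ee^{\lambda L}=e^{-N(J(x')+\lambda\delta)+o(N)} .
$$

Let $\delta\downarrow0$ and then $x'\downarrow\max\{x,2\sqrt{st}\}$. ∎

We turn to matrices. Inner products are conjugate linear in the first argument, and $\|U\|^2=\mathbb E|U|^2$ for random vectors.

**Lemma 2.2.** *(a) Suppose that $X=\sum_a\xi_aA_a$, with real orthonormal random variables $\xi_a$ and deterministic Hermitian $A_a$. Then*

$$
\tau(X)=\sup\Big\{\sum_{a,b}\langle A_au_b,A_bu_a\rangle:\ u_a\in\mathbb C^d,\ \sum_a|u_a|^2\le1\Big\}.
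$$

*Consequently, $\tau(X)$ depends only on the covariance of $X$ and is positive unless $X=0$.*

*(b) Let $(H,U)$ and $(\tilde H,\tilde U)$ be independent square integrable pairs, where $H,\tilde H$ are centered Hermitian $N\times N$ matrices and $U,\tilde U$ take values in $\mathbb C^D\otimes\mathbb C^N$. Then*

$$
\big|\mathbb E\langle(I\otimes H)\tilde U,(I\otimes\tilde H)U\rangle\big|\le v(H)v(\tilde H)\|U\|\|\tilde U\| .
$$

*(c) Inequality (1.4) holds.*

*Proof.* With $u_a=\mathbb E[\xi_aU]$, independence gives $\mathbb E\langle XU',X'U\rangle=\sum_{a,b}\langle A_au_b,A_bu_a\rangle$. Exchanging $a$ and $b$ shows that this is real. Bessel's inequality and the choice $U=\sum_a\xi_au_a$ prove the formula in (a). Diagonalizing the covariance of $X$ on the real space of Hermitian matrices gives such a representation, with $A_a$ that depend only on the covariance. Taking a single nonzero $u_a$ proves positivity.

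When $D=1$, the expectation in (b) equals

$$
\sum_{j,k,l}\mathbb E[U_lH_{jk}]\ \mathbb E\big[\overline{\tilde U_j}\,\tilde H_{kl}\big].
$$

By duality, $\|\mathbb E[fH]\|_{HS}\le v(H)\|f\|$ for scalar $f$. The Cauchy–Schwarz inequality in $(j,k,l)$ now gives (b). For general $D$, sum over the $D$ components and apply Cauchy–Schwarz again.

Part (b) gives $\tau\le v^2$. Also, $\mathbb E\langle XU',X'U\rangle\le\mathbb E|XU'|^2\le\sigma^2\|U\|^2$. This proves (c). ∎

Now let $X=\sum_iY_i(\omega_i)$ be a finite sum of bounded centered Hermitian matrices on a product space $\Omega=\prod_i\Omega_i$. For a Rademacher series we take $\Omega_i=\{-1,1\}$. The matrix $X$ acts by multiplication on $\mathcal H=L^2(\Omega;\mathbb C^d)$.

Let $E_i$ denote averaging over $\omega_i$, and put $\Delta_i=I-E_i$ and $\mathcal N=\sum_i\Delta_i$. Every $\psi\in\mathcal H$ is the orthogonal sum of its Hoeffding components

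$$
\psi_S=\prod_{i\in S}\Delta_i\prod_{i\notin S}E_i\,\psi .
$$

The components with $|S|=k$ span the eigenspace $\mathcal H_k$ of $\mathcal N$ with eigenvalue $k$. We write $P_k$ for the projection onto $\mathcal H_k$. Since $E_iY_iE_i=0$,

$$
X=C+C^*+M,\qquad C=\sum_iY_iE_i,\qquad M=\sum_i\Delta_iY_i\Delta_i . \tag{2.5}
$$

The operator $C$ maps $\mathcal H_k$ into $\mathcal H_{k+1}$, and $M$ preserves $\mathcal H_k$. If $Y_i\le RI$ for all $i$, then $M\le R\mathcal N$. For a Rademacher series $M=0$, because multiplication by $\varepsilon_i$ turns functions odd in $\varepsilon_i$ into even ones.

**Lemma 2.3.** *Let $Z,V\ge0$ be deterministic matrices such that*

$$
Q_Z(U):=\mathbb E\langle XU',ZX'U\rangle\le\mathbb E\langle U,VU\rangle\qquad\text{for all }U\in\mathcal H .
$$

*Then, for $\psi\in\mathcal H_k$ and with inner products in $\mathcal H$,*

$$
\langle C\psi,ZC\psi\rangle\le\big\langle\psi,(\mathbb E[XZX]+kV)\psi\big\rangle .
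$$

*Proof.* Put $\Phi_i=\mathbb E[Y_iZY_i]$, so that $\sum_i\Phi_i=\mathbb E[XZX]$. We have $C\psi=\sum_{|S|=k}\sum_{i\notin S}Y_i\psi_S$, and $Y_i\psi_S$ lies in the component indexed by $S\cup\{i\}$. Two distinct terms of this sum lie in the same component exactly when they have the form $Y_i\psi_{T\cup\{j\}}$ and $Y_j\psi_{T\cup\{i\}}$, with $|T|=k-1$ and distinct $i,j\notin T$. Hence

$$
\langle C\psi,ZC\psi\rangle=\langle\psi,\mathbb E[XZX]\psi\rangle+\sum_{|T|=k-1}b_T, \tag{2.6}
$$

where

$$
b_T=\sum_{\substack{i,j\notin T\\ i\ne j}}\langle Y_i\psi_{T\cup\{j\}},ZY_j\psi_{T\cup\{i\}}\rangle-\sum_{i\notin T}\langle\psi_{T\cup\{i\}},\Phi_i\psi_{T\cup\{i\}}\rangle .
$$

The subtracted terms remove the pairs $(S,i)$ with $i\in S$ from $\langle\psi,\mathbb E[XZX]\psi\rangle$.

Fix $T$ and a value $\bar\omega_T$ of the coordinates in $T$. For $i\notin T$ set $U_i(\omega_i)=\psi_{T\cup\{i\}}(\bar\omega_T,\omega_i)$, and let $U=\sum_{i\notin T}U_i$. The $U_i$ and $Y_i$ are centered, so independence gives

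$$
Q_Z(U)=\sum_{i,j\notin T}\mathbb E\big\langle Y_i(\omega_i)U_j(\omega_j'),\,ZY_j(\omega_j')U_i(\omega_i)\big\rangle .
$$

After averaging over $\bar\omega_T$, the terms with $i\ne j$ form the first sum in $b_T$. By Cauchy–Schwarz, a term with $i=j$ is at least

$$
-\mathbb E\big|Z^{1/2}Y_i(\omega_i)U_i(\omega_i')\big|^2=-\mathbb E\langle U_i,\Phi_iU_i\rangle .
$$

Thus $b_T$ is at most the average of $Q_Z(U)$ over $\bar\omega_T$. The hypothesis and orthogonality give

$$
b_T\le\sum_{i\notin T}\langle\psi_{T\cup\{i\}},V\psi_{T\cup\{i\}}\rangle .
$$

Each set of size $k$ can be written as $T\cup\{i\}$ in $k$ ways. Summing in (2.6) proves the lemma. ∎

*Proof of Theorem 1.1.* We may assume $\lambda>0$. By Proposition 2.1(a), it is enough to prove

$$
\mathbb E\,e^{\lambda X}\le F_{n,t}(\lambda)\,I . \tag{2.7}
$$

Assume first that the summands are bounded. Lemma 2.3 with $Z=I$ and $V=tI$ gives

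$$
\|P_{k+1}CP_k\|\le\sqrt{t(n+k)} .
$$

Also, $\|e^{\theta M}P_k\|\le e^{\theta Rk}$ for $\theta\ge0$. Let $G=G_0+G_1$ be the finite symmetric tridiagonal matrix indexed by the levels $k$, where $G_0$ is diagonal with entries $Rk$ and $G_1$ has off-diagonal entries $(G_1)_{k,k+1}=\sqrt{t(n+k)}$. Insert $\sum_kP_k$ between consecutive factors and apply the triangle inequality. For every $m\in\mathbb N$ this yields

$$
\Big\|P_0\Big[e^{\lambda M/m}\Big(I+\frac\lambda m(C+C^*)\Big)\Big]^mP_0\Big\|\le\Big(\Big[e^{\lambda G_0/m}\Big(I+\frac\lambda mG_1\Big)\Big]^m\Big)_{00}.
$$

The space $\mathcal H_0$ consists of the constant vectors, and $P_0e^{\lambda X}P_0$ acts on it as $\mathbb Ee^{\lambda X}$. The Lie product formula therefore gives $\|\mathbb Ee^{\lambda X}\|\le(e^{\lambda G})_{00}$.

By (2.1), $G+R(n-1)I$ is a principal submatrix of the Jacobi matrix of $\nu$, beginning at index $n-1$. All entries of that Jacobi matrix are nonnegative, so

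$$
\big((G+R(n-1)I)^j\big)_{00}\le\int y^jp_{n-1}(y)^2\,\nu(dy),\qquad j\ge0 .
$$

Multiplying by $\lambda^j/j!$ and summing proves (2.7) for bounded summands.

For general $Y_i\le RI$, choose finite $\sigma$-fields $\mathcal F_i^m$ increasing to the $\sigma$-field generated by $Y_i$. Let $\mathcal F^m$ be their join over $i$, and put

$$
X_m=\mathbb E[X\mid\mathcal F^m]=\sum_i\mathbb E[Y_i\mid\mathcal F_i^m].
$$

Its summands are bounded, independent, centered and at most $RI$. Moreover, $\mathbb EX_m^2\le\mathbb EX^2$. The exchange form of $X_m$ at $U$ equals that of $X$ at $\mathbb E[U\mid\mathcal F^m]$, so $\tau(X_m)\le\tau(X)$. Thus (2.7) holds for $X_m$. Since $X_m\to X$ almost surely, Fatou's lemma applied to $\langle u,e^{\lambda X_m}u\rangle$ gives (2.7) for $X$.

Finally, a centered Gaussian matrix is a limit in law of Rademacher series with the same covariance. Lemma 2.2(a) and Fatou's lemma cover this case. ∎

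*Proof of Corollary 1.2.* Apply (2.7) with $n=\lceil s\rceil$, followed by Proposition 2.1(b). This gives

$$
\mathbb E\operatorname{Tr}e^{\lambda X}\le d\,e^{\Lambda^R_{s,t}(\lambda)},
$$

and (1.6) follows from Markov's inequality.

For the other assertions, take $t=\tau$ and $s=\sigma^2/\tau$, and write $\Lambda=\Lambda^R_{s,t}$. By the inequalities of Markov and Jensen, it suffices to find $\lambda>0$ with $(\Lambda(\lambda)+\ell)/\lambda\le x$.

Suppose that $\lambda R\le1$. Since $\sinh u\le u+u^3/5$ on $[0,1]$, we have $\eta\le\lambda+R^2\lambda^3/20$ and $\eta^3\le\frac65\lambda^3$. Insert $\sqrt{4\sigma^2+t^2y^2}\le2\sigma+t^2y^2/(4\sigma)$ into (2.4). With $b=R+t/\sigma$, this gives

$$
\Lambda(\lambda)\le2\sigma\eta+\frac{t^2\eta^3}{12\sigma}+\frac{tR\lambda^3}5\le2\sigma\lambda+\frac{\sigma b^2\lambda^3}{10}.
$$

The choice $1/\lambda=R+(\sigma b^2/(5\ell))^{1/3}$ proves the claim for (1.7), because $\frac32\,5^{-1/3}<1$.

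Next, use $\log(1+\eta/z)\le\eta/z$ in (1.5). For $\lambda R\le1$,

$$
\Lambda(\lambda)\le2\sigma\eta+th\le2\sigma\lambda+\frac{\sigma R^2\lambda^3}{10}+\frac{t\lambda^2}{2(1-\lambda R/3)} .
$$

The choice $1/\lambda=R+\sqrt{t/(2\ell)}+(\sigma R^2/(5\ell))^{1/3}$ proves the claim for (1.8). ∎

## 3 Proof of Theorem 1.3

An $n\times n$ GUE matrix with entries of variance $t$ has $\sigma^2=nt$ and $v^2=t$, so it belongs to $\mathcal C^0(n,t)$. Since $\operatorname{tr}f(X)\ge f(\lambda_{\max}(X))/n$, this proves (1.9) for $R=0$.

For $R>0$, we have $\mathcal C^R(n,t)=R\,\mathcal C^1(n,t/R^2)$ and $L_n^R(t)\overset d=RL_n^1(t/R^2)$. It therefore suffices to prove (1.9) for $R=1$.

We recall some facts about the symmetric group $\mathfrak S_k$; see [20]. The *content* of a box in a Young diagram is its column index minus its row index.

- The irreducible representation of shape $\kappa$ has an orthonormal basis indexed by the standard tableaux of that shape. The Jucys–Murphy element $\Theta_j=\sum_{i<j}(i\ j)$ is diagonal in this basis. Its eigenvalue is the content of the box containing $j$.
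- Consequently, the sum of all transpositions acts as the scalar $c(\kappa)$, the sum of the contents of $\kappa$.
- Restriction to $\mathfrak S_{k-1}$ gives the direct sum of the shapes obtained by removing one box. Induction to $\mathfrak S_{k+1}$ gives the direct sum of those obtained by adding one.

The use of Jucys–Murphy elements as analogues of random matrices goes back to Biane [4] and Okounkov [19].

Take an integer $m>\max\{n,t\}$, and set $K=mn-1$ and $p=t/(m+1)$. Let $\rho$ be the irreducible unitary representation of $\mathfrak S_{K+1}$ whose shape is the rectangle with $n$ rows and $m$ columns. With independent Bernoulli$(p)$ variables $\xi_i$, define

$$
T_i=\rho\big((i\ \ K{+}1)\big),\qquad X^{(m)}=\sum_{i=1}^K(\xi_i-p)T_i .
$$

**Lemma 3.1.** *$X^{(m)}\in\mathcal C^1(n,t)$.*

*Proof.* The $T_i$ are Hermitian involutions. The summands therefore have norm at most one, and $\sigma^2=Kp(1-p)\le nt$.

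Let $\mathcal V$ be the representation space. Define $\Gamma$ on $\mathcal V^K$ by the blocks $\Gamma_{ji}=\rho((i\ j))$ for $i\ne j$ and $\Gamma_{ii}=0$. For $i\ne j$ we have $T_iT_j=\rho((i\ j))T_i$. With $w_i=T_iu_i$, it follows that

$$
\sum_{i,j}\langle T_iu_j,T_ju_i\rangle=|u|^2+\langle u,\Gamma w\rangle\le(1+\|\Gamma\|)|u|^2 .
$$

Lemma 2.2(a) gives $\tau(X^{(m)})\le p(1+\|\Gamma\|)$, so it remains to show that $\|\Gamma\|\le m$. The matrix $\Gamma$ is essentially the one studied in [4], and we include the short argument.

The rectangle has one removable box. Hence $\mathcal V$ is irreducible under $\mathfrak S_K$, and its shape $\kappa$ is the rectangle with that box removed. Let $\pi$ be the representation obtained by inducing this one to $\mathfrak S_{K+1}$, and write $\theta_i=(i\ \ K{+}1)$. The induced space is the orthogonal sum of $\mathcal V$ and the spaces $\pi(\theta_i)\mathcal V$. For $w,w'\in\mathcal V$, the matrix element $\langle w',\pi(g)w\rangle$ equals $\langle w',\rho(g)w\rangle$ if $g$ fixes $K+1$, and it vanishes otherwise.

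Let $\Sigma$ be the sum of all transpositions in $\mathfrak S_{K+1}$. It is central, so

$$
\langle\pi(\theta_j)w',\pi(\Sigma)\pi(\theta_i)w\rangle=\langle w',\pi(\Sigma\theta_j\theta_i)w\rangle .
$$

For $i=j$ this is $c(\kappa)\langle w',w\rangle$. For $i\ne j$, the only transposition $\theta$ for which $\theta\theta_j\theta_i$ fixes $K+1$ is $\theta_i$, and $\theta_i\theta_j\theta_i=(i\ j)$. Thus $\Gamma$ is a compression of $\pi(\Sigma)-c(\kappa)I$. The eigenvalues of the latter operator are the contents of the boxes that can be added to $\kappa$. These lie in $[-n,m]$, so $\|\Gamma\|\le m$. ∎

**Lemma 3.2.** *For every nondecreasing $f\ge0$,*

$$
\liminf_{m\to\infty}\mathbb E\operatorname{tr}f(X^{(m)})\ge\frac1n\,\mathbb Ef\big(L_n^1(t)\big).
$$

*Proof.* The last entry of a rectangular tableau always occupies the corner. Hence $\sum_iT_i=\rho(\Theta_{K+1})=(m-n)I$, and

$$
X^{(m)}=\sum_i\xi_iT_i-p(m-n)I,\qquad p(m-n)\le t .
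$$

Put $\zeta_m=\sum_i\xi_i$. The matrix $\sum_i\xi_iT_i$ is conjugate to $\rho(\Theta_{\zeta_m+1})$. Let $c_j^{(m)}$ be the content of the box containing $j$ in a uniform standard tableau of the rectangle, chosen independently of the $\xi_i$. Then

$$
\mathbb E\operatorname{tr}f(X^{(m)})\ge\mathbb Ef\big(c^{(m)}_{\zeta_m+1}-t\big). \tag{3.1}
$$

As $m\to\infty$, $\zeta_m$ converges in law to a Poisson variable $\zeta$ with mean $nt$.

Fix a standard tableau $\mathsf Q$ whose shape $\kappa$ has $k$ boxes and at most $n$ rows. Put $l_i=\kappa_i+n-i$. By Frobenius' formula, the number of standard tableaux of shape $\kappa$ is $k!\prod_{i<j}(l_i-l_j)/\prod_il_i!$. Rotation by a half turn identifies the completions of $\mathsf Q$ to the rectangle with the standard tableaux of shape $(m-\kappa_n,\dots,m-\kappa_1)$. Apply Frobenius' formula to this shape and to the rectangle. For large $m$, the probability that the entries $1,\dots,k$ form $\mathsf Q$ is then

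$$
\frac{(mn-k)!}{(mn)!}\prod_{i=1}^n\frac{(m+n-i)!}{(m+n-i-\kappa_{n+1-i})!}\prod_{i<j}\frac{l_i-l_j}{j-i}
\ \longrightarrow\ n^{-k}\prod_{i<j}\frac{l_i-l_j}{j-i}.
$$

The last product counts the semistandard tableaux of shape $\kappa$ with entries in $\{1,\dots,n\}$. By the RSK correspondence [22, Chapter 7], the limit is the probability that a uniform word of length $k$ on $n$ letters has recording tableau $\mathsf Q$.

Take an infinite word of independent uniform letters, independent of $\zeta$. Let $c_j$ be the content of the box created when its $j$th letter is row inserted. Fatou's lemma, applied to the sum over the values of $\zeta_m$ and over tableaux, shows that the lower limit of the right side of (3.1) is at least $\mathbb Ef(c_{\zeta+1}-t)$.

Let $\mathsf L$ be the length of the first row after $\zeta$ insertions. By Schensted's theorem, $\mathsf L$ is the length of the longest weakly increasing subsequence of the first $\zeta$ letters. Listing the jumps of $n$ independent rate one Poisson processes on $[0,t]$ in time order, and recording their line indices, produces a word with this law. Therefore $\mathsf L-t\overset d=L_n^1(t)$.

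Independently of $\mathsf L$, the next letter equals $n$ with probability $1/n$. In that case it is appended to the first row, and $c_{\zeta+1}=\mathsf L$. Thus $\mathbb Ef(c_{\zeta+1}-t)\ge n^{-1}\mathbb Ef(\mathsf L-t)$. ∎

*Proof of Theorem 1.3.* Lemmas 3.1 and 3.2 complete the proof of (1.9). Note that $\mathcal C^R(\lfloor Ns\rfloor,Nt)\subset\mathcal C^R(Ns,Nt)$. For $Ns\ge1$, (1.9), (1.6) and homogeneity give

$$
\frac{\mathbb P\big(L^R_{\lfloor Ns\rfloor}(Nt)\ge Nx\big)}{\lfloor Ns\rfloor}\le\sup_{X\in\mathcal C^R(Ns,Nt)}\mathbb E\operatorname{tr}1_{[Nx,\infty)}(X)\le e^{-NJ^R_{s,t}(x)} .
$$

Proposition 2.1(c) now yields (1.10). ∎

## 4 Proof of Theorem 1.4

For a general pencil, the norms of the blocks of $C$ are too large to locate the free edge. We use quadratic forms instead. The scalar part $t\mu+s/\mu$ of the bound in the next lemma is the mean passage time of the stationary model with parameter $\mu$ in [13]. The proof uses exponential weights in the manner of Combes and Thomas [9] and lets $\mu$ vary with time. It produces exactly the variational formula (1.1).

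**Lemma 4.1.** *Let $X$ be a finite Rademacher series and let $s,t>0$. Suppose that, as operators on $\mathcal H$,*

$$
X\le t\mu+\frac{s+\mathcal N}\mu\qquad\text{for every }\mu>0 . \tag{4.1}
$$

*Then $\mathbb Ee^{\lambda X}\le e^{\Lambda^0_{s,t}(\lambda)}I$ for all $\lambda>0$.*

*Proof.* Fix $z>0$ and a unit vector $u\in\mathcal H_0$, and put $w=z+\lambda/2$. For $0\le\theta\le\lambda/2$, define $y$ and $\phi$ by

$$
\tanh y(\theta)=\frac{\lambda/2-\theta}w,\qquad\phi(\theta)=e^{y(\theta)\mathcal N}e^{\theta X}u .
$$

Then $y'=-\cosh^2y/w$. Moreover, $\phi(0)=u$ and $\|\phi(\lambda/2)\|^2=\langle u,\mathbb E[e^{\lambda X}]u\rangle$.

Since $M=0$ in (2.5), we have $e^{y\mathcal N}Xe^{-y\mathcal N}=e^yC+e^{-y}C^*$. The Hermitian part of this operator is $(\cosh y)X$. Use (4.1) with $\mu=w/\cosh y$ to obtain

$$
\frac d{d\theta}\|\phi\|^2=2\big\langle\phi,(y'\mathcal N+(\cosh y)X)\phi\big\rangle\le2(tw-sy')\|\phi\|^2 .
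$$

Integrating gives

$$
\log\|\phi(\lambda/2)\|^2\le tw\lambda+2sy(0)=t\Big(\frac{\lambda^2}2+z\lambda\Big)+s\log\frac{z+\lambda}z .
$$

Minimize over $z$. ∎

**Lemma 4.2.** *Let the $H_a$ be as in Theorem 1.4. Suppose that $Z_0^{-1}+\sum_aA_aZ_0A_a\le2I$ for some $Z_0>0$. Then $X=\sum_{a=1}^qA_a\otimes H_a$ satisfies $\mathbb Ee^{\lambda X}\le e^{\Lambda^0_{s,1/s}(\lambda)}I$ for all $\lambda>0$.*

*Proof.* By the approximation used for Theorem 1.1, we may assume that the $H_a$ are Rademacher series in disjoint families of signs. Put

$$
t=1/s,\qquad Z=Z_0\otimes I,\qquad W=\sum_aA_aZ_0A_a\otimes I .
$$

Then $\mathbb E[XZX]\le W$ and $Z^{-1}+W\le2I$.

Given $U\in\mathcal H$, let $U_a$ be the conditional expectation of $U-\mathbb EU$ given the signs of $H_a$. Set $U_{ab}=(Z_0^{1/2}A_b\otimes I)U_a$. By independence and Lemma 2.2(b),

$$
Q_Z(U)=\sum_{a,b}\mathbb E\big\langle(I\otimes H_a)U_{ba}',(I\otimes H_b')U_{ab}\big\rangle\le t\sum_{a,b}\|U_{ab}\|\|U_{ba}\| .
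$$

By Cauchy–Schwarz and the orthogonality of the $U_a$, the right side is at most

$$
t\sum_{a,b}\|U_{ab}\|^2=t\sum_a\langle U_a,WU_a\rangle\le t\langle U,WU\rangle .
$$

Hence Lemma 2.3 applies with $V=tW$.

For $\psi\in\mathcal H$, put $\psi_k=P_k\psi$, $\alpha_k=\|Z^{-1/2}\psi_k\|$ and $\beta_k=\|W^{1/2}\psi_k\|$. Then $\alpha_k^2+\beta_k^2\le2\|\psi_k\|^2$, and Lemma 2.3 gives $\|Z^{1/2}C\psi_k\|\le\sqrt{1+kt}\,\beta_k$. Therefore

$$
\langle\psi,X\psi\rangle=2\operatorname{Re}\sum_k\langle\psi_{k+1},C\psi_k\rangle
\le\sum_k\sqrt{1+kt}\,(\alpha_{k+1}^2+\beta_k^2)\le2\sum_k\sqrt{1+kt}\,\|\psi_k\|^2 .
$$

Since $2\sqrt{1+kt}=2\sqrt{t(s+k)}\le t\mu+(s+k)/\mu$, condition (4.1) holds. Apply Lemma 4.1. ∎

*Proof of Theorem 1.4.* Let $x>\mathsf e(1+r)$. Choose $Z>0$ with

$$
Z^{-1}+(1+r)^2\sum_aA_aZA_a\le xI-A_0=:B .
$$

In particular, $B>0$. Set

$$
\hat A_a=2(1+r)B^{-1/2}A_aB^{-1/2},\qquad Z_0=\tfrac12B^{1/2}ZB^{1/2}.
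$$

Then $Z_0^{-1}+\sum_a\hat A_aZ_0\hat A_a\le2I$. Multiplying $xI-P$ on both sides by $B^{-1/2}\otimes I$ shows that

$$
\lambda_{\max}(P)\ge x\iff\lambda_{\max}\Big(\sum_a\hat A_a\otimes H_a\Big)\ge2(1+r).
$$

By Lemma 4.2 and Markov's inequality, this event has probability at most

$$
ND\,e^{-J^0_{s,1/s}(2(1+r))}=ND\,e^{-sJ_{GUE}(r)} .
$$

Letting $x\downarrow\mathsf e(1+r)$ proves (1.11).

When $A_0=0$, rescaling $Z$ gives $\mathsf e(1+r)=(1+r)\mathsf e(1)$. The assertion for $r>r_c$ then follows from (1.11).

For $r<r_c$, take $D=q=\lfloor e^{cN}\rfloor$ and let $A_a$ be the projection onto the $a$th coordinate of $\mathbb C^D$. Then $\mathsf e(1)=2$, and $P$ is a direct sum of $D$ independent GUE matrices. Choose $r'\in(r,r_c)$. The exponent in (1.2) is asymptotically exact, so each block has an eigenvalue at least $2(1+r')$ with probability $e^{-NJ_{GUE}(r')+o(N)}$. Since $J_{GUE}(r')<c$, the probability that some block has such an eigenvalue tends to one. ∎
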